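# A Quasi-Polynomial Scheme for Optimal Switching of Many Dispatchable Units with Execution Delays and Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal switching of $n$ production units with non-uniform delays and monotone ramps, driven by a common diffusion. The units interact through a smooth concave function of their average output. They may produce below their available capacity, and their marginal costs carry independent uniform perturbations. For bounded Lipschitz data, positive switching costs and any $\gamma>0$, we construct a control whose expected *total* loss is $O(n^{\gamma-1})$, although the reward may be of order $n$. It takes $O(\log n)$ rounds of price adjustment, and its computing time is quasi-polynomial in $n$ and in the dimensions of the noise and the output. Without the perturbations, or without the freedom to produce below capacity, a vanishing loss is NP-hard to achieve.

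## 1 Introduction

An operator runs $n\ge2$ production units over the period $[0,1]$. All units are initially off, and Unit $i$ is switched alternately on and off at times $\tau^i_1\le\tau^i_2\le\cdots$, at costs $c_i^0$ and $c_i^1$. We write $\xi_t\in\{0,1\}^n$ for the operating mode. The available capacity of Unit $i$ is
$$p_i(t):=\sum_j \mathbf 1_{[\tau^i_{2j-1},\tau^i_{2j})}(t)\,R_i(t-\tau^i_{2j-1}),$$
where the ramp $R_i:[0,\infty)\to[0,1]$ is nondecreasing and $R_i(0)=0$. Pure delays are included, and a ramp may be interrupted at any time.

The units are *dispatchable*: the operator may choose any output $0\le q\le p$. The running revenue is
$$\psi_\xi(t,x,p):=\max_{0\le q\le p}\Big\{nF\Big(t,x,\frac1n\sum_i q_i\phi_i\Big)+\sum_i\big(f_i(t,x)-\theta_i\big)q_i\Big\}-\sum_i\xi_i g_i(t,x).\tag{1.1}$$
Here $F$ is concave in its last argument, $\phi_i\in\mathbb R^d$ describes what Unit $i$ produces, $f_i-\theta_i$ is its own margin and $g_i$ is its no-load cost. Given a diffusion $X$, a strategy $u=(\tau^i_j)$ earns
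$$J(u):=\mathbb E\Big[\int_0^1\psi_{\xi_t}(t,X_t,p(t))\,dt-\sum_{i,j}c_i^0(\tau^i_{2j-1})-\sum_{i,j}c_i^1(\tau^i_{2j})\Big].\tag{1.2}$$
Only interventions before time $1$ are charged, and there is no terminal reward. Quadratic tracking of a bounded demand is an example with $d=1$. Taking $d=n$ allows any constant negative semidefinite interaction matrix with entries $O(1/n)$.

Switching among several modes was studied by Carmona and Ludkovski [9] and by Djehiche, Hamadène and Popier [13]. Uniform execution delays were treated by Bar-Ilan and Sulem [2] and by Bruder and Pham [8]. Perninge [18] solved the problem with non-uniform delays and ramping by adding one clock per unit to the state. As this state space is exponential in $n$, he proposed a limited-feedback scheme that drops the clocks. It performs well in his examples, but it has no error bound and retains all $2^n$ modes.

The classical way to handle many units is to coordinate them by a price, as in Bertsekas et al. [5]. Under common noise the price depends on the whole history. Barty et al. [3] and Séguret et al. [19] work with restricted classes of prices, and Brown and Zhang [7] obtain asymptotic optimality with history-dependent ones. The closest quantitative results are due to Bonnans et al. [6]. In our scaling they bound the relaxation gap by $O(\min\{D,n\}/n)$, where $D$ is the dimension of the price. They bound the optimization error after $j$ Frank–Wolfe rounds by $O(n/j)$. On a large scenario tree $D\gg n$, so their bound on the total loss does not vanish.

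Large trees can be explored by recursive simulation. This was done by Chen and Goldberg [11] for optimal stopping, by Zhang and Jaillet [22] for convex multistage programs, and by Cetin, Chen and Goldberg [10] for packing problems. Their horizon-independent bounds are exponential in a power of the inverse accuracy. A vanishing total loss requires accuracy $o(1/n)$ per unit, at which such bounds are exponential in a power of $n$.

We remove both obstacles when the $\theta_i$ are random, in the spirit of the smoothed analysis of Spielman and Teng [20]. Under the assumptions of Section 2 we prove the following.

- The expected relaxation gap is $O(1/n)$ on every scenario tree. This order is sharp.
- After $O(\log n)$ rounds of price adjustment, the units' individual responses have expected total loss $O(n^{\gamma-1})$.
- For the continuous-time problem, these responses can be computed in quasi-polynomial time.

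The central step is Theorem 3.5, which says that total supply reacts in an almost Lipschitz way to any change in the optimal price process. That price depends on all the perturbations and has exponentially many coordinates, so a union bound over prices is not available. We use instead a contraction property of ramping units and a resampling argument over several scales.

The constants are large, and we make no claim about practical speed. The numerical example in [18] forces $q=p$ and is not covered. Section 5 shows that the main theorem cannot be expected to hold in general under that constraint.

## 2 Preliminaries

Let $W$ be an $m$-dimensional Brownian motion with completed filtration $\mathbb F=(\mathcal F_t)$, and let $X$ be the $\mathbb R^m$-valued solution of
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0.$$
Norms are Euclidean or Frobenius. We fix $K\ge1$ and $\gamma\in(0,1)$, and assume:

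- **(A1)** $\mu$ and $\sigma$ are $K$-Lipschitz, $|\mu|+|\sigma|\le K(m+|x|)$ and $|x_0|\le Km$.
- **(A2)** $f_i,g_i,c_i^0,c_i^1$ are $K$-Lipschitz and bounded by $K$. The last three are nonnegative, and $\min c_i^0+\min c_i^1\ge1/K$.
- **(A3)** $|\phi_i|\le1$. The function $F(t,x,\cdot)$ is concave on $\mathbb R^d$, its gradient $\nabla F$ is $K$-Lipschitz, and $|\nabla F(t,x,0)|\le K$. For $|Q|\le1$, $F(\cdot,\cdot,Q)$ is $K$-Lipschitz.
- **(A4)** The $\theta_i$ are independent and uniform on $[0,1]$. They are independent of $W$ and known to the operator at time $0$.

Nominal marginal costs are part of $f_i$. Any fixed horizon and any fixed positive width of the perturbations reduce to this case by a change of units.

We write $\nu:=n+m+d$. The letter $C$ denotes constants depending only on $K$ and $\gamma$. We count as one operation an arithmetic step, a comparison, a rounding, an exponential or logarithm, a Gaussian or uniform sample, or the evaluation of one coordinate of the data (including $\nabla F$).

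**Problem 1.** Given $\theta$, maximize $J(u)$ over the set $\mathcal U$ of strategies consisting of almost surely finitely many $\mathbb F$-stopping times.

**Theorem 2.1.** *For the model (1.1)–(1.2) under (A1)–(A4), there is a randomized algorithm that implements a strategy $\hat u\in\mathcal U$ with at most $\exp(C\log^4\nu)$ operations, such that*
$$\mathbb E\Big[\sup_{u\in\mathcal U}J(u)-J(\hat u)\Big]\le Cn^{\gamma-1}.$$
*The expectation is over $\theta$ and the algorithm's random numbers. The supremum is taken for the realized $\theta$.*

The proof is completed in Section 4.2. We first pass to a finite tree.

Let $N:=2\nu^6$, $h:=1/N$ and $t_k:=kh$. Obtain $\omega_k$ from $W_{t_k}-W_{t_{k-1}}$ by rounding each coordinate towards zero into $h\mathbb Z\cap[-1,1]$. We use the following notation.

- A *node* of depth $k\in\{0,\dots,N-1\}$ is a possible value $v$ of $(\omega_1,\dots,\omega_k)$. The set of nodes is $\mathcal V$, and $v^-$ is the parent of $v$.
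- The weights $\pi(v):=h\,\mathbb P(v)$ form a probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.
- Data are evaluated at $v$ by inserting $(t_k,x(v))$, where $x(v)$ is the Euler approximation of $X_{t_k}$ driven by $\omega_1,\dots,\omega_k$.
- A *schedule* for one unit is a map $\xi:\mathcal V\to\{0,1\}$, with $\xi(v^-):=0$ at the root. Its clock is $\zeta(v):=\xi(v)(\zeta(v^-)+1)$, started from $0$. Its capacity is $R_i((\zeta(v)-1)^+h)$.

The cost of a schedule is
$$\kappa_i(\xi):=\sum_v\mathbb P(v)\Big[hg_i(v)\xi(v)+c_i^0(v)\big(\xi(v)-\xi(v^-)\big)^++c_i^1(v)\big(\xi(v^-)-\xi(v)\big)^+\Big].$$
Schedules $\xi_i$, with outputs $q_i$ between zero and capacity, earn
$$J^\Pi:=n\int F\Big(v,\frac1n\sum_iq_i\phi_i\Big)d\pi+\sum_i\Big(\int(f_i-\theta_i)q_i\,d\pi-\kappa_i(\xi_i)\Big).$$

**Proposition 2.2.** *For every $\theta\in[0,1]^n$ we have $\sup J\le\max J^\Pi+C/n$. Schedules and outputs that are held constant between grid times earn at least $J^\Pi-C/n$ in Problem 1.*

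*Proof.* The rounding errors have independent centered coordinates of variance at most $Ch^2$. The usual Gronwall estimate therefore gives $\mathbb E|X_t-x(\omega_1,\dots,\omega_k)|^2\le Cm^2h$ on $[t_k,t_{k+1}]$. Evaluating the data at nodes thus changes any reward by at most $Cnm\sqrt h\le C/n$. Since ramps are nondecreasing, the discrete outputs are feasible in continuous time. This proves the second claim.

For the first claim it suffices to consider strategies that do at least as well as never switching. By (A2) and (A3), their expected total number of on-intervals is at most $Cn$.

Replace each on-interval $[s,t)$ by the union of the cells $[t_k,t_{k+1})$ with $s\le t_{k-1}$ and $t_k<t$. This rule is adapted, and different intervals give non-adjacent runs of cells. Either the endpoints move by at most $2h$, or the interval disappears and had length at most $2h$ within $[0,1]$. As $R_i$ is monotone and bounded by one, the discrete capacity differs from the original by at most $Ch$ in $L^1$, per interval. Switching costs rise by at most $Ch$ per interval. The revenue is $C$-Lipschitz in $(\xi,p)$ for the $\ell^1$ norm, so the expected loss is at most $Cnh$.

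Finally, $\omega_{k+1}$ is independent of $\mathcal F_{t_k}$. By backward induction, $\mathcal F_{t_k}$-measurable decisions do no better in the discrete problem than functions of the node. ∎

Sections 3 and 4.1 use no special property of this tree. They hold, with the same constants, for every finite scenario tree with any number $N$ of levels.

## 3 Solution by price decomposition

### 3.1 A merit-order index

We cut the capacity of Unit $i$ into layers of widths $r_{il}:=R_i(lh)-R_i((l-1)h)$. Let $\mathcal E_i$ be the set of pairs $(v,l)$ with $1\le l\le\operatorname{depth}(v)$ and $r_{il}>0$. Give it the measure $\pi_i(v,l):=\pi(v)r_{il}$, whose mass is at most one. A schedule makes the layers
$$S_i(\xi):=\{(v,l)\in\mathcal E_i:\zeta(v)>l\}$$
available. The least cost of making a set $A\subset\mathcal E_i$ available is
$$\Gamma_i(A):=\min\{\kappa_i(\xi):A\subset S_i(\xi)\}.$$
This is finite, because the unit can be kept on throughout, and $\Gamma_i(\emptyset)=0$.

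The clock of $\xi\wedge\xi'$ is $\zeta\wedge\zeta'$, and the clock of $\xi\vee\xi'$ is at least $\zeta\vee\zeta'$. Also, term by term,
$$\kappa_i(\xi\vee\xi')+\kappa_i(\xi\wedge\xi')\le\kappa_i(\xi)+\kappa_i(\xi').$$
Hence $\Gamma_i$ is submodular.

Call $\beta:\mathcal E_i\to\mathbb R$ a *base* if $\int_A\beta\,d\pi_i\le\Gamma_i(A)$ for all $A$, with equality for $A=\mathcal E_i$. Sets with equality are *tight*. We use the following consequences of Edmonds' greedy theorem (see [1]). The bases form a nonempty polytope. A base maximizes $\int\Theta\beta\,d\pi_i$ if and only if all sets $\{\Theta>s\}$ are tight. For $a\in[0,1]^{\mathcal E_i}$, the Lovász extension satisfies
$$\hat\Gamma_i(a):=\int_0^1\Gamma_i(\{a>s\})\,ds=\max_{\beta\text{ a base}}\int a\beta\,d\pi_i.\tag{3.1}$$

The construction in the next lemma is Fujishige's minimum-norm base [16], and (3.2) follows the argument of Crandall and Tartar [12]. What we need later is the localized form (3.3).

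**Lemma 3.1.** *For each $\lambda:\mathcal E_i\to\mathbb R$ there is a unique function $\Theta=\Theta_i[\lambda]$, the index, such that $\lambda-\Theta$ is a base for which all sets $\{\Theta>s\}$ are tight. If $\Theta'=\Theta_i[\lambda']$, then*
$$\int(\Theta-\Theta')^+d\pi_i\le\int(\lambda-\lambda')^+d\pi_i.\tag{3.2}$$
*Moreover, for all $\vartheta\in\mathbb R$ and $\eta\ge0$,*
$$\int\big(|\Theta-\Theta'|-\tfrac12|\Theta-\vartheta|-\eta\big)^+d\pi_i\le\int\big(|\lambda-\lambda'|-\tfrac12|\Theta-\vartheta|-\eta\big)^+d\pi_i.\tag{3.3}$$

*Proof.* Let $\beta$ be the $L^2(\pi_i)$-projection of $\lambda$ onto the bases. It maximizes the inner product with $\Theta:=\lambda-\beta$, which gives existence.

Suppose that $\lambda\le\lambda'$, with any indices $\Theta,\Theta'$ and corresponding bases $\beta,\beta'$. Put $A=\{\Theta>s\}$ and $A'=\{\Theta'>s\}$. Tightness and submodularity give
$$\int_A\beta+\int_{A'}\beta'\ge\Gamma_i(A\cap A')+\Gamma_i(A\cup A')\ge\int_{A\cap A'}\beta+\int_{A\cup A'}\beta'.$$
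Thus $\int_{A\setminus A'}(\beta-\beta')\ge0$. But $\beta<\beta'$ on $A\setminus A'$, so this set is empty. Hence $\Theta\le\Theta'$, which also proves uniqueness.

For general $\lambda,\lambda'$ we obtain $(\Theta-\Theta')^+\le\Theta_i[\lambda\vee\lambda']-\Theta'$. Integrating, and using $\int\Theta_i[\lambda]=\int\lambda-\Gamma_i(\mathcal E_i)$, gives (3.2).

Finally, let $w:=\frac12|\Theta-\vartheta|+\eta$. Both $\Theta+w$ and $\Theta-w$ are strictly increasing functions of $\Theta$, so they have the same upper level sets as $\Theta$. Therefore $\Theta_i[\lambda\pm w]=\Theta\pm w$. Apply (3.2) to the pairs $(\lambda-w,\lambda')$ and $(\lambda',\lambda+w)$, and add. ∎

### 3.2 The clearing price

A *plan* is a family $a=(a_i)$ with $a_i\in[0,1]^{\mathcal E_i}$. Its average output and its relaxed reward are
$$Q(a)(v):=\frac1n\sum_{i,l}r_{il}a_i(v,l)\phi_i,$$
$$\mathcal J(a):=n\int F(v,Q(a))\,d\pi+\sum_i\Big(\int(f_i-\theta_i)a_i\,d\pi_i-\hat\Gamma_i(a_i)\Big).$$
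Let $\Phi(\theta):=\max\mathcal J$. Spreading an output proportionally over the layers in $S_i(\xi_i)$ gives a plan with $\hat\Gamma_i(a_i)\le\kappa_i(\xi_i)$. Hence $\max J^\Pi\le\Phi$.

For a *price* $z:\mathcal V\to\mathbb R^d$, put $\lambda_i(z):=f_i+\phi_i\cdot z$. Define the profit and the regret of a plan by
$$P_i(a_i;z):=\int(\lambda_i(z)-\theta_i)a_i\,d\pi_i-\hat\Gamma_i(a_i),$$
$$\Delta_i(a_i;z):=\max P_i(\cdot\,;z)-P_i(a_i;z),\qquad\Delta(a;z):=\frac1n\sum_i\Delta_i(a_i;z).$$
Regret is convex in the plan.

Let $y_i:=\Theta_i[\lambda_i(z)]-\theta_i$. By (3.1), $P_i(a_i;z)\le\int y_ia_i\,d\pi_i$, with equality when $a_i$ is the indicator of an upper level set of $y_i$. Consequently $\mathbf 1_{\{y_i>0\}}$ is a best response, and
$$\Delta_i(a_i;z)\ge\int|y_i|\,\big|a_i-\mathbf 1_{\{y_i>0\}}\big|\,d\pi_i.\tag{3.4}$$
The index is thus the highest value of $\theta_i$ at which a layer is worth using.

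Write $z(a):=\nabla F(\cdot,Q(a))$. Linearizing $F$ at $Q(a)$ gives, for any plans $a$ and $b$,
$$\frac{\mathcal J(b)-\mathcal J(a)}n=\Delta(a;z(a))-\Delta(b;z(a))-B(a,b).\tag{3.5}$$
By the standard inequalities for smooth concave functions, the remainder satisfies
$$\frac1{2K}\|z(b)-z(a)\|^2\le B(a,b)\le\frac K2\|Q(b)-Q(a)\|^2.\tag{3.6}$$

Let $a^*$ maximize $\mathcal J$, and call $z^*:=z(a^*)$ the *clearing price*. A small step from $a^*$ towards a best response shows that $\Delta(a^*;z^*)=0$. Hence the loss per unit of a plan $b$ is
$$e(b):=\frac{\Phi-\mathcal J(b)}n=\Delta(b;z^*)+B(a^*,b).\tag{3.7}$$
By (3.6), $z^*$ does not depend on the choice of $a^*$. By compactness it is then continuous in $\theta$.

From now on $y_i:=\Theta_i[\lambda_i(z^*)]-\theta_i$. By (3.4), $a_i^*=\mathbf 1_{\{y_i>0\}}$ wherever $y_i\neq0$. Although $z^*$ reacts to $\theta_i$, near-ties are rare.

**Lemma 3.2.** *For all $i$ and $\eta\ge0$,* $\ \mathbb E\,\pi_i(|y_i|\le\eta)\le4\eta+2K/n$.

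*Proof.* Fix the other coordinates of $\theta$. Then $\Phi$ is a convex function of $\theta_i\in\mathbb R$ with slopes in $[-1,0]$. Put
$$a^-:=\mathbf 1_{\{y_i>\eta\}},\qquad a^+:=\mathbf 1_{\{y_i\ge-\eta\}},\qquad w^\pm:=\int|a^\pm-a_i^*|\,d\pi_i,\qquad t:=2\eta+K/n.$$
Then $a^-\le a_i^*\le a^+$ and $\Delta_i(a^\pm;z^*)\le\eta w^\pm$. Replacing $a_i^*$ by $a^\pm$ changes $Q$ by a function of squared norm at most $w^\pm/n^2$. By (3.6) and (3.7), it lowers $\mathcal J$ by at most $tw^\pm/2$.

Evaluate these two plans at the cost $\theta_i\mp t$. This gives
$$\Phi(\theta_i\mp t)\ge\Phi(\theta_i)\pm t\int a_i^*\,d\pi_i+\frac t2w^\pm.$$
Adding the two inequalities,
$$\pi_i(|y_i|\le\eta)=w^++w^-\le\frac2t\big[\Phi(\theta_i+t)+\Phi(\theta_i-t)-2\Phi(\theta_i)\big].$$
The bracket is nonnegative. Its integral over $\mathbb R$ is $t^2$ times the total change in slope, which is at most $t^2$. ∎

**Proposition 3.3.** $\ \mathbb E[\Phi-\max J^\Pi]\le K^2/(4n)$.

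*Proof.* Round independently, as in [6]: let $b_i:=\mathbf 1_{\{a_i^*>U_i\}}$ with independent uniform $U_i$. Since $b$ consists of indicators, $\mathcal J(b)\le\max J^\Pi$. By (3.1), the average of $\Delta(b;z^*)$ is zero.

The mean of $Q(b)$ is $Q(a^*)$, and $b_i$ is random only on $\{y_i=0\}$. By (3.6), the average of $nB(a^*,b)$ is therefore at most $\frac K{8n}\sum_i\pi_i(y_i=0)$. Apply (3.7) and Lemma 3.2. ∎

Let $\eta\le1$ be a power of $2$, and divide $[0,1]$ into cells of length $\eta$. To *resample* a set $G$ of units at scale $\eta$ is to redraw each $\theta_i$, $i\in G$, independently and uniformly within its cell.

**Lemma 3.4.** *If $\theta'$ is obtained by resampling $G$ at scale $\eta\ge1/n$, then*
$$\mathbb E\|z^*(\theta)-z^*(\theta')\|^2\le6K^3|G|\,\eta/n^2.$$

*Proof.* First let $G=\{i\}$. Denote optimal plans by $a,a'$ and the clearing prices by $z,z'$. Obtain $\tilde a$ from $a$ by replacing $a_i$ with $\mathbf 1_{\{y_i>\theta_i'-\theta_i\}}$.

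Under the costs $\theta'$, the plans $\tilde a$ and $a'$ are best responses to $z$ and $z'$. Hence $\langle z-z',Q(\tilde a)-Q(a')\rangle\ge0$. Using (3.6) in both directions,
$$\frac1K\|z-z'\|^2\le\langle z-z',Q(a')-Q(a)\rangle\le\langle z-z',Q(\tilde a)-Q(a)\rangle.$$
The plans $a$ and $\tilde a$ differ only on $\{|y_i|\le\eta\}$, so $\|z-z'\|^2\le(K/n)^2\pi_i(|y_i|\le\eta)$. Lemma 3.2 gives the claim for one unit. The general case follows from the Efron–Stein inequality, applied conditionally on the cells and on the costs outside $G$. ∎

### 3.3 Quadratic growth

Lemma 3.2 bounds near-ties only on average over nodes. We must also rule out that they accumulate at the same nodes.

**Theorem 3.5.** *Under (A2)–(A4) there are a constant $L\ge1$, depending only on $\gamma$, and a function $\rho=\rho(\theta)\ge0$ with $\mathbb E\rho\le Cn^{\gamma-2}$, such that*
$$\|Q(a)-Q(a^*)\|^2\le L\big(\Delta(a;z^*)+\rho\big)\qquad\text{for all plans }a.\tag{3.8}$$

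*Proof.* For a set $G$ of units and any functions $x_i:\mathcal E_i\to\mathbb R$, define two functions of the node:
$$H_G(x;s)(v):=\frac1{|G|}\sum_{i\in G}\sum_lr_{il}\big(s-|x_i(v,l)|\big)^+,$$
$$D_G(x;\eta,M):=\sup_{s\ge\eta}\big(H_G(x;s)-Ms^2\big)^+.$$

Let $\Lambda:=\lceil2\log n\rceil\le n$. Choose powers of two $1=\eta_0>\dots>\eta_{\bar\jmath}$ such that
$$\eta_j/\eta_{j+1}\le2n^{\gamma/2},\qquad\eta_{\bar\jmath}\in[\Lambda/n,2\Lambda/n),\qquad\bar\jmath\le\lceil2/\gamma\rceil.$$
Put $L_j:=608^j$. We show by induction on $j$ that
$$\mathbb E\int D_G(y;\eta_j,L_j)\,d\pi\le C\Lambda n^{\gamma/2-2}\qquad\text{whenever }|G|\ge\Lambda/\eta_j.\tag{3.9}$$
The constant may grow at each of the boundedly many steps.

For $j=0$ the left side is zero, because $H_G(y;s)\le s\le s^2$ for $s\ge1$.

Assume (3.9) for $j$, and write $\eta=\eta_j$, $\eta'=\eta_{j+1}$ and $M=L_j$. Any set of at least $\Lambda/\eta'$ units splits into parts with sizes in $[\Lambda/\eta',2\Lambda/\eta')$. Its $D_G$ is at most the weighted average over the parts. So we may assume that $|G|$ lies in this range.

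Resample $G$ at scale $\eta$ to obtain $\theta'$. Let $z':=z^*(\theta')$ and
$$y_i':=\Theta_i[\lambda_i(z')]-\theta_i',\qquad\hat y_i:=\Theta_i[\lambda_i(z')]-\theta_i.$$
Since $y'$ has the law of $y$, the induction hypothesis applies to $D':=D_G(y';\eta,M)$.

*(i) Near-ties at the price $z'$.* We have $|\hat y_i-y_i'|\le\eta$. For $s\ge\eta$ this gives
$$H_G(\hat y;s)\le H_G(y';2s)\le4Ms^2+D'.$$

Now let $s\in[\eta',\eta]$ be a power of two. Given $\theta'$, the indices at the price $z'$ are fixed, and the $\theta_i$, $i\in G$, are independent and uniform on their cells. Hence
$$\mathbb E\big[(s-|\hat y_i|)^+\,\big|\,\theta'\big]\le\frac{s^2}\eta\mathbf 1_{\{|y_i'|\le2\eta\}}\le\frac{s^2}{\eta^2}\big(3\eta-|y_i'|\big)^+.$$
It follows that $\bar H_s:=\mathbb E[H_G(\hat y;s)\mid\theta']\le9Ms^2+D'$.

At each node, $Y:=|G|H_G(\hat y;s)/s$ is a sum of conditionally independent variables in $[0,1]$. Therefore $\mathbb E\exp(Y-2\mathbb E[Y\mid\theta'])\le1$. Using $x^+\le e^x$ and $|G|s\ge\Lambda$, the excess
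$$Z_s:=\big(H_G(\hat y;s)-2\bar H_s-s^2\big)^+$$
satisfies $\mathbb EZ_s\le se^{-\Lambda}\le s/n^2$.

Thus $H_G(\hat y;s)\le19Ms^2+2D'+Z_s$. Round a general $s\in[\eta',\eta]$ up to a power of two. We obtain
$$\hat D:=D_G(\hat y;\eta',76M)\le2D'+\sum_sZ_s,\qquad\mathbb E\sum_sZ_s\le\frac2{n^2}.\tag{3.10}$$

*(ii) Return to the price $z^*$.* Let $w_i:=(|y_i-\hat y_i|-\frac12|\hat y_i|-\eta')^+$. Then $|y_i|\ge\frac12|\hat y_i|-\eta'-w_i$. So, for $s\ge\eta'$,
$$(s-|y_i|)^+\le\tfrac12\big(4s-|\hat y_i|\big)^++w_i.$$
The first term contributes at most $\frac12H_G(\hat y;4s)\le608Ms^2+\frac12\hat D$ to $H_G(y;s)$.

For the second term, put $\delta(v):=|z^*(v)-z'(v)|$. Inequality (3.3), with $\lambda=\lambda_i(z')$, $\lambda'=\lambda_i(z^*)$ and $\vartheta=\theta_i$, gives
$$\int w_i\,d\pi_i\le\frac12\int\mathbf 1_{\{\delta\ge\eta'\}}\big(2\delta-|\hat y_i|\big)^+d\pi_i.$$
By the definition of $\hat D$, the average of the right side over $G$ is at most $152M\|\delta\|^2+\frac12\int\hat D\,d\pi$. Hence
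$$\int D_G(y;\eta',608M)\,d\pi\le\int\hat D\,d\pi+152M\|\delta\|^2.$$
Lemma 3.4 gives $\mathbb E\|\delta\|^2\le24K^3\Lambda n^{\gamma/2-2}$. Together with (3.10), this completes the induction.

*(iii) Conclusion.* Let $G$ be the set of all units, $M:=L_{\bar\jmath}$ and $\eta:=\eta_{\bar\jmath}$. Define
$$\rho:=M\eta^2+\int D_G(y;\eta,M)\,d\pi.$$
Then $\mathbb E\rho\le Cn^{\gamma-2}$. Since $H_G$ is increasing in $s$, every function $s:\mathcal V\to[0,\infty)$ satisfies
$$\int H_G(y;s(v))(v)\,d\pi(v)\le M\|s\|^2+\rho.$$

Now use the pointwise inequality $s|a_i-a_i^*|\le|y_i||a_i-a_i^*|+(s-|y_i|)^+$, together with (3.4). It gives
$$\int s\,|Q(a)-Q(a^*)|\,d\pi\le\Delta(a;z^*)+M\|s\|^2+\rho.$$
The choice $s=|Q(a)-Q(a^*)|/(2M)$ yields (3.8) with $L=4M$. ∎

## 4 Limited feedback

In the scheme below, each unit solves its own switching problem against a common price. Its decisions use the noise history and its own clock. They do not use the modes or clocks of the other units.

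### 4.1 Price iteration

At the price $z$, a schedule $\xi$ for Unit $i$ earns
$$O_i(\xi;z):=\int_{S_i(\xi)}(\lambda_i(z)-\theta_i)^+d\pi_i-\kappa_i(\xi).$$
It does so by producing at capacity where $\lambda_i(z)>\theta_i$, and nothing elsewhere. Let $b_i(\xi)$ be the indicator of the layers it uses.

We have $P_i(b_i(\xi);z)\ge O_i(\xi;z)$. Also $\max O_i=\max P_i$, because $P_i$ is maximized by an indicator. An *$\varepsilon$-response* to $z$ is a random schedule with $\mathbb E\,O_i\ge\max O_i-\varepsilon$. By convexity, its mean plan $\mathbb E\,b_i(\xi)$ has regret at most $\varepsilon$.

Set
$$\varepsilon:=n^{-2},\qquad\alpha:=\frac1{6K^2L^2},\qquad j^*:=\Big\lceil\frac4\alpha\log n\Big\rceil.$$
Start from $a^0=0$. In round $j$, every unit chooses an $\varepsilon$-response to $z(a^j)$. With $b^j$ denoting the mean plans, put
$$a^{j+1}:=(1-\alpha)a^j+\alpha b^j.$$
The responses of round $j^*$ are the ones implemented. This is the Frank–Wolfe method with a constant step. Linear convergence of that method under a growth condition at the optimum goes back to Dunn [15].

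**Theorem 4.1.** *Assume (A2)–(A4). For every $\theta$ and every choice of the $\varepsilon$-responses, the implemented schedules satisfy*
$$\Phi-\mathbb E J^\Pi\le C(1/n+n\rho),$$
*where the expectation is over their randomization. Averaged over $\theta$, the right side is at most $Cn^{\gamma-1}$.*

*Proof.* Let $a$ be a plan and $z:=z(a)$. Let $b$ be a plan with $\Delta(b;z)\le\varepsilon'$. Comparing the profits of $b$ and $a^*$ at the two prices gives
$$\Delta(b;z^*)\le\varepsilon'+\langle z-z^*,Q(b)-Q(a^*)\rangle.$$
By (3.6) and (3.7), $\|z-z^*\|^2\le2Ke(a)$. So (3.8) and Young's inequality give
$$\|Q(b)-Q(a^*)\|^2\le2L(\varepsilon'+\rho)+2KL^2e(a).$$
They also give $\|Q(a)-Q(a^*)\|^2\le L(e(a)+\rho)$. Hence
$$\|Q(b)-Q(a)\|^2\le6K L^2\big(e(a)+\varepsilon'+\rho\big).$$

Applying (3.5) to the pair $(a,a^*)$ shows that $e(a)\le\Delta(a;z)$. Apply it again to $a$ and $(1-t)a+tb$, and use the convexity of regret. For $t\in[0,1]$ we obtain
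$$e\big((1-t)a+tb\big)\le(1-t)e(a)+t\varepsilon'+3K^2L^2t^2\big(e(a)+\varepsilon'+\rho\big).\tag{4.1}$$
With $t=\alpha$ this gives
$$e(a^{j+1})\le(1-\alpha/2)\,e(a^j)+2\alpha(\varepsilon+\rho).$$
Since $e(0)\le3K$, we conclude that $e(a^{j^*})\le C(n^{-2}+\rho)$.

Now fix a realization $(\xi_i)$ of the final schedules, and let $b=(b_i(\xi_i))$. Let $\varepsilon'$ be the average over $i$ of $\max O_i-O_i(\xi_i)$, at the price $z(a^{j^*})$. Then $b$ has regret at most $\varepsilon'$, and
$$\mathcal J(b)-J^\Pi=\sum_i\big(P_i(b_i)-O_i(\xi_i)\big)\le n\varepsilon'.$$
By (4.1) with $t=1$, we get $\Phi-J^\Pi\le Cn(n^{-2}+\rho+\varepsilon')$. Finally, $\mathbb E\varepsilon'\le n^{-2}$. ∎

*Remark 4.2.* If a scenario tree is given explicitly, exact responses are found by backward induction over the node and one clock. The whole scheme then takes $O(n(N+d)|\mathcal V|\log n)$ operations.

### 4.2 Numerical solution scheme

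The tree of Section 2 is too large to store. As in [10, 11, 22], we evaluate functions only at the nodes where they are needed.

For the one-unit problems we use entropy regularization, which is used for planning in [17] and for switching in [14]. We combine it with the familiar continuation method of tightening a penalty between policy evaluations (see [21] and its references). We prove the version we need.

**Lemma 4.3.** *Let $z$ be a price with $|z|\le2K$. There is a randomized construction of functions $U_0=0,U_1,\dots,U_r$ of the node and the clock, with $r\le C\log^2\nu$, such that:*

*(a) each value of $U_{s+1}$ is computed from at most $\nu^C$ values of $U_s$ and $z$, in at most $\nu^C$ further operations;*

*(b) with probability at least $1-r\nu^{-20}$, the rule (4.4) built from $U_r$ is an $n^{-2}$-response to $z$ for Unit $i$.*

*Proof.* A state $(v,\zeta)$ consists of the node and the clock before the decision. Let $G_0,G_1$ be the one-step rewards of waiting and of switching, and let $\zeta_0,\zeta_1$ be the resulting clocks. Apart from switching costs, these rewards are bounded by $4Kh$.

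A *rule* $\chi$ assigns a switching probability to each state. Let $V^{\eta,\chi}$ be its expected remaining reward when every decision is also charged $\eta\,\mathrm{KL}(\chi\,\|\,1/N)$. Here $\mathrm{KL}$ is the relative entropy of Bernoulli laws. Let $\mathcal N^\chi$ be the expected remaining number of switches, and put $V^\eta:=\max_\chi V^{\eta,\chi}$. A bar denotes the conditional average over the children of a node, and is zero at the last level.

*(i) Dependence on $\eta$.* The rule $\chi\equiv1/N$, and the fact that two consecutive switches cost at least $1/K$, give
$$V^\eta\ge-5K,\qquad V^{\eta,\chi}\le5K-\mathcal N^\chi/(2K).\tag{4.2}$$
So optimal rules have $\mathcal N^\chi\le20K^2$. Since $\mathrm{KL}(\chi\,\|\,1/N)\le\chi\log N+2/N$, we obtain, for $0\le\eta'\le\eta$,
$$0\le V^{\eta'}-V^\eta\le(\eta-\eta')\,\Xi,\qquad\Xi:=20K^2\log N+2.\tag{4.3}$$

*(ii) One improvement step.* For a function $U$ and $\eta>0$, define a rule by
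$$\log\frac\chi{1-\chi}=\log\frac1{N-1}+\frac{G_1+U(v,\zeta_1)-G_0-U(v,\zeta_0)}\eta.\tag{4.4}$$
The choice $U=\bar V^\eta$ gives the optimal rule $\chi^*$. Any other rule loses $\eta\,\mathrm{KL}(\chi\,\|\,\chi^*)$ in each step of the Bellman equation. Hence
$$V^\eta-V^{\eta,\chi}=\eta\,\mathbb E^\chi\sum\mathrm{KL}(\chi\,\|\,\chi^*),$$
where the sum is over the remaining decisions.

Put $c_*:=1/(1280K^2)$ and $\eta_0:=5K/c_*$. Suppose that $\eta\le\eta_0$ and $\sup|U-\bar V^\eta|\le c_*\eta$. Then the log-odds of $\chi$ and $\chi^*$ differ by at most $2c_*$. Between these two values, the second derivative of $x\mapsto\log(1+e^x)$ is at most $e^{2c_*}\chi$. Taylor's formula gives $\mathrm{KL}(\chi\,\|\,\chi^*)\le8c_*^2\chi$, and so
$$V^\eta-V^{\eta,\chi}\le8c_*^2\eta\,\mathcal N^\chi\le\mathcal N^\chi/(4K).$$
Together with (4.2), this forces $\mathcal N^\chi\le40K^2$. Therefore, at every state,
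$$0\le V^\eta-V^{\eta,\chi}\le c_*\eta/4.\tag{4.5}$$

*(iii) Continuation.* Let $\eta_{s+1}:=(1-c_*/(4\Xi))\eta_s$, and let $\chi_s$ be the rule (4.4) for $(U_s,\eta_s)$. Suppose that $U_{s+1}$ approximates $\bar V^{\eta_s,\chi_s}$ uniformly within $c_*\eta_s/4$.

The bound $\sup|U_s-\bar V^{\eta_s}|\le c_*\eta_s$ holds for $s=0$ by (4.2). It passes to $s+1$: by (4.3) and (4.5), the new error is at most $\frac34c_*\eta_s\le c_*\eta_{s+1}$.

Stop at the first $r$ with $(\Xi+1)\eta_r\le n^{-2}$. Then $r\le C\log^2\nu$, and
$$V^{0,\chi_r}\ge V^{\eta_r,\chi_r}\ge V^0-n^{-2}.$$
At the root, $V^0=\max O_i$. So $\chi_r$, run with one uniform variable per time step, is an $n^{-2}$-response.

*(iv) Simulation.* At stage $s$, draw and store $M$ fresh copies of $(\omega_1,\dots,\omega_{N-1})$. Their tails give $M$ continuations of every node. Along a given continuation, the regularized reward of $\chi_s$, averaged over its own randomization, is found by backward recursion over time and clock. Let $U_{s+1}$ be the average of these $M$ values.

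Given the earlier stages, the $M$ values are independent, have mean $\bar V^{\eta_s,\chi_s}$ and are bounded by $\nu^C$. There are at most $\exp(\nu^C)$ states, and $\eta_s\ge\nu^{-C}$. By Hoeffding's inequality and a union bound, some $M\le\nu^C$ gives the accuracy required in (iii) at all states, except with probability $\nu^{-20}$. This proves (a) and (b). ∎

*Proof of Theorem 2.1.* Run the price iteration with the responses of Lemma 4.3, using fresh samples for each unit, round and stage. Every price satisfies $|z|\le2K$ by (A3).

The mean output of a rule at a node is computed exactly, by propagating the law of its clock along the ancestors of that node. Thus $Q(a^{j+1})(v)$, and with it the next price at $v$, requires only $Q(a^j)(v)$ and polynomially many values from round $j$.

Evaluate all functions recursively on demand. The recursion has depth at most $Cj^*\log^2\nu\le C\log^3\nu$. Each call makes at most $\nu^C$ further calls and operations. All $nN$ decisions along the observed path are therefore computed in $\exp(C\log^4\nu)$ operations. For fixed $\theta$ and fixed random numbers, they form a strategy in $\mathcal U$.

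Some sampling stage fails with probability at most $C\nu^{-18}$. In that case the loss is at most $CnN\le C\nu^7$. Otherwise Theorem 4.1 applies. Since $\max J^\Pi\le\Phi$, Proposition 2.2 completes the proof. ∎

## 5 Examples

We close with deterministic examples that show the limits of the results. In all of them
$$R_i=\mathbf 1_{[1/2,\infty)},\qquad F=-\tfrac12|Q|^2,\qquad g_i=c_i^1=0,$$
and $c_i^0$ is a constant $c\ge1$.

If $f_i\equiv3$, revenue increases with each output. Any unit that is used should then start at time $0$, stay on and produce at capacity. The problem reduces to maximizing
$$\frac12\Big[\sum_i(3-2c-\theta_i)x_i-\frac1{2n}\Big|\sum_ix_i\phi_i\Big|^2\Big]\tag{5.1}$$
over $x\in\{0,1\}^n$. Moreover, $\Phi$ is at least the maximum of (5.1) over $[0,1]^n$.

**Proposition 5.1.** *The order $1/n$ in Proposition 3.3 is sharp.*

*Proof.* Take $d=1$, $\phi_i=1$ and $c=1$ in (5.1). Let $w_1\ge\dots\ge w_n$ be the ordered values of $1-\theta_i$. On the event $nw_k\in[k-\frac34,k-\frac14]$, the maximizer over $[0,1]^n$ has $\sum x_i=nw_k$. By strong concavity in $\sum x_i$, every integer point then loses at least $1/(64n)$.

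These events are disjoint. For large $n$ and $|k-n/2|\le\sqrt n$, Stirling's formula shows that the beta density of $w_k$ is at least a constant times $\sqrt n$ on the relevant interval, which has length $1/(2n)$. The union of the events therefore has probability bounded away from zero. ∎

**Proposition 5.2.** *Suppose that NP has no randomized quasi-polynomial-time algorithms. Then there are $K$ and $c_0>0$ such that no randomized algorithm of quasi-polynomial bit complexity has expected loss at most $c_0$ on all large instances, in either of the following variants:*

*(a) (A4) is replaced by $\theta=0$;*

*(b) (A4) holds, but $q=p$ is imposed in (1.1).*

*Proof.* For some $c_1>0$ it is NP-hard to find, in a 3-regular graph on $n$ vertices, a cut within $c_1n$ of the maximum [4]. Given such a graph, let $\phi_i$ be the edge-incidence vector of vertex $i$, divided by $\sqrt3$. By Markov's inequality, an expected loss of at most $c_0$ gives a realized loss of at most $2c_0$ with probability at least $1/2$.

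(a) Choose $3-2c=1/n$. We have $|\sum x_i\phi_i|^2=2\sum x_i-\operatorname{cut}(x)/3$, so (5.1) equals $\operatorname{cut}(x)/(12n)$. Any $c_0<c_1/24$ gives the claim.

(b) Choose $c=1$ and $f_i(t)=M(\sin8\pi t-\frac12)$, with $M$ a large constant. Because of the delay, each unit produces during at most one interval $I\subset[\frac12,1]$. Its own reward is at most $\int_I(f_i-\theta_i)\,dt-1$, and this value can be attained. A unit that never produces earns at most zero.

The own reward is maximized exactly by the two components of $\{f_i>\theta_i\}\cap[\frac12,1]$, which are translates of each other. They lie within $O(1/M)$ of two fixed disjoint intervals $I_0,I_1$ of length $1/12$. By compactness there is $\varepsilon_M>0$ such that a unit within $\varepsilon_M$ of its own maximum has $I$ within $O(1/M)$ of $I_0$ or $I_1$.

The remaining part of $J$ is the interaction term
$$-\frac1{6n}\sum_{\text{edges }ij}\int_0^1(p_i+p_j)^2\,dt\in[-1,0].$$
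If the total loss is at most $1$, then at most $2/\varepsilon_M$ units are farther than $\varepsilon_M$ from their own maximum. Assign these units arbitrarily, and assign each other unit according to whether it uses $I_0$ or $I_1$. This defines a cut $x$, and the interaction term equals
$$-\frac1{12}+\frac{\operatorname{cut}(x)}{36n}+O\Big(\frac1M+\frac1{n\varepsilon_M}\Big).$$

Conversely, every cut can be realized with all units at their own maximum. A loss of at most $2c_0\le1$ therefore gives a cut within $(72c_0+O(1/M)+o(1))\,n$ of the maximum. Choose $M$ large and $c_0$ small. ∎

## References

1. F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6, 2013.
2. A. Bar-Ilan and A. Sulem. Explicit solution of inventory problems with delivery lags. *Math. Oper. Res.* 20, 1995.
3. K. Barty, P. Carpentier, G. Cohen and P. Girardeau. Price decomposition in large-scale stochastic optimal control. arXiv:1012.2092.
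4. P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
5. D. Bertsekas, G. Lauer, N. Sandell and T. Posbergh. Optimal short-term scheduling of large-scale power systems. *IEEE Trans. Automat. Control* 28, 1983.
6. J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.
7. D. Brown and J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Oper. Res.* 70, 2022.
8. B. Bruder and H. Pham. Impulse control problem on finite horizon with execution delay. *Stochastic Process. Appl.* 119, 2009.
9. R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. *Appl. Math. Finance* 15, 2008.
10. S. Cetin, Y. Chen and D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
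11. Y. Chen and D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
12. M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.
13. B. Djehiche, S. Hamadène and A. Popier. A finite horizon optimal multiple switching problem. *SIAM J. Control Optim.* 48, 2009.
14. Y. Dong. Randomized optimal switching problem and related mirror descent flow. arXiv:2606.12875.
15. J. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM J. Control Optim.* 17, 1979.
16. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.
17. J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
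18. M. Perninge. A limited-feedback approximation scheme for optimal switching problems with execution delays. arXiv:1605.00606.
19. A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane and V. Trovato. Decomposition of convex high dimensional aggregative stochastic control problems. arXiv:2008.09827.
20. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
21. Z. Wang and Z. Zhou. Increasing-cap policy iteration for multidimensional optimal stopping. arXiv:2612.36162.
22. J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
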